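# Short Paths Have Few Leaders: Smoothed Working-Set Bounds for Greedy Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy coordinate descent (GCD), started at zero on an $\ell_1$-regularized or nonnegative problem, tends to touch few of the $d$ coordinates. The existing quantitative bound on this working set needs strong convexity and the complementarity margins at the solution. We show that a small random perturbation can replace both.

Suppose that the loss is convex and coordinate-wise $L$-smooth, that the iterates and a minimizer have 1-norm at most $R$, and that the penalty weights are perturbed independently at scale $\sigma$, with an exponential-type lower tail. Put $K=\max\{1,LR/\sigma\}$. For every convex quadratic loss, with high probability GCD touches only $\tilde O(K)$ coordinates, however long it runs. Here $\tilde O$ hides logarithms of $K$ and $d$. Up to logarithms, no algorithm that reads the Hessian by columns can guarantee better, even for 2-sparse solutions.

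Under a third-derivative condition with constant $M$, which logistic regression satisfies, the bound is $\tilde O((1+MR)K)$. Without that condition it is $\tilde O(K^{3/2})$. We prove analogues for the ordinary Lasso with a Gaussian-perturbed design, and for SMO on hard-margin support vector machines with perturbed target margins. Finally, a lazy selection rule reproduces the entire GCD run with $O(K\log 2K)$ full gradients.

## 1 Introduction

Coordinate descent is a standard solver for the Lasso, sparse logistic regression, nonnegative least squares and dual support vector machines (SVMs). Its greedy variant updates the coordinate that most violates the optimality conditions. Fang et al. [2020] studied the tendency of this method, when started at zero, to ignore most coordinates. They called the set $W$ of all coordinates ever selected the *working set*. Its size is a direct measure of cost: on a quadratic, $|W|$ is the number of Gram or kernel columns that GCD needs.

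Their bound on $|W|$ counts the iterations until the gradient is so accurate that most coordinates can no longer enter. It depends on the complementarity margins, and its quantitative form uses strong convexity. But strong convexity fails in regression with more features than samples, and the margins can be arbitrarily small. Does GCD still screen when nothing is known about conditioning?

In the worst case it does not. Even a 2-sparse solution can require $\Omega(d)$ columns (Theorem 6). We therefore use smoothed analysis [Spielman and Teng, 2004], in which an adversary chooses the problem and a small random perturbation is then applied.

Let the loss be convex and coordinate-wise $L$-smooth, and let $R$ bound the 1-norm of the iterates and of a minimizer. For a perturbation scale $\sigma$, put $K=\max\{1,LR/\sigma\}$. Our contributions are as follows.

- **Screening without conditioning.** If the weights are independent and satisfy a tail condition at scale $\sigma$, then $|W|=\tilde O(K)$ with high probability for every convex quadratic. A third-derivative condition with constant $M$ gives $\tilde O((1+MR)K)$, and smoothness alone gives $\tilde O(K^{3/2})$ (Theorem 3). These bounds do not depend on the final accuracy.
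- **The ordinary Lasso.** For a fixed response and a fixed penalty, a small Gaussian perturbation of a design with bounded columns gives a working set nearly linear in the inverse perturbation size and polylogarithmic in $d$ (Theorem 4 and Corollary 5).
- **Optimality for quadratics.** There are smoothed instances with 2-sparse solutions on which every algorithm that accesses the Hessian by columns needs $\Omega(K/\log d)$ of them (Theorem 6).
- **Algorithmic consequences.** GCD can be run exactly, to any accuracy, with $O(K\log 2K)$ full gradients (Theorem 11). For a normalized kernel, data separable with margin $\gamma$, and perturbed target margins, SMO needs $\tilde O(1+1/(\sigma\gamma^2))$ kernel columns with high probability (Theorem 12).

The standard $O(LR^2/t)$ rate certifies a gradient error of $\sigma$ only after order $K^2$ iterations, and each iteration could add a coordinate. To do better we count distance travelled. GCD follows a path of 1-norm length $O(R\log 2K)$, after which its gradient barely moves. For quadratics we show that all the gradients along any such path have a joint description of $\tilde O(K)$ bits. That is too little information to make many randomly perturbed coordinates win the greedy selection.

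## 2 Related Work

**Greedy coordinate descent.** Nutini et al. [2015] analyzed greedy selection through strong convexity in the 1-norm. Karimireddy et al. [2019] obtained dimension-free rates for composite problems. The closest work to ours is [Fang et al., 2020], whose algorithm and notion of working set we use. Sparsity bounds for fully corrective and thresholding methods [Zhang, 2011, Axiotis and Sviridenko, 2020] depend on a restricted condition number. Coreset bounds [Clarkson, 2010] avoid conditioning, but grow as the inverse of the target accuracy.

**Identification.** Bounds on the time needed to identify the support typically depend on the smallest margin [Nutini et al., 2019, Sun et al., 2019]. Díaz et al. [2026] treat degenerate primal-dual problems. Our argument uses no identification, and needs neither strict complementarity nor a unique solution.

**Smoothed analysis.** Li and Singer [2018] bound the number of segments of the Lasso path, and Anagnostides and Sandholm [2024] bound iteration counts in matrix games. Both bounds are polynomial in the dimension. Cortild and Cartis [2026] study gradient descent under perturbations that make the objective strongly convex. Rademacher and Shu [2020] show that global condition measures of polytopes can remain exponentially bad under Gaussian noise. Random penalty weights also appear in the randomized Lasso [Meinshausen and Bühlmann, 2010]. We know of no published smoothed bound on the working set of GCD.

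**Tools.** Kalai and Vempala [2005] showed that a perturbed leader need change only rarely along a sequence that is independent of the perturbation. Our sequence depends on the perturbation, and we handle this by a sample-compression argument [Littlestone and Warmuth, 1986]. For quadratics, descriptions of size about $1/\varepsilon$ in place of $1/\varepsilon^2$ are known from discrepancy theory [Phillips and Tai, 2020, Alweiss et al., 2021]. Lemma 8(a) is a deterministic counterpart that also covers non-quadratic losses. We also use Maurey's sampling argument [Pisier, 1981], a Łojasiewicz-type length estimate, and the Gaussian anti-concentration method of Nazarov [2003] and Chernozhukov et al. [2015].

## 3 Problem Statement

We consider

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^d g_i(x_i).\tag{1}$$

Each $g_i$ is of one of two types, and each type has a *score* $s_i$:

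- $g_i(u)=\lambda_i|u|$ with $\lambda_i\ge0$, and $s_i(x):=|\nabla_if(x)|-\lambda_i$;
- $g_i(u)=\lambda_iu$ for $u\ge0$ and $+\infty$ otherwise, with $\lambda_i\in\mathbb R$, and $s_i(x):=-\nabla_if(x)-\lambda_i$.

We write $\mathbf e_j$ for the unit vectors and $C$ for absolute constants. Logarithms are natural, and $\eta\in(0,1)$ is a failure probability. The Bregman divergence of $f$ is

$$D(z,x):=f(z)-f(x)-\langle\nabla f(x),z-x\rangle.$$

The first assumption is in force throughout. The second is used only where stated.

**Assumption 1.** *The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and for some $L>0$ we have $|\nabla_if(x+a\mathbf e_i)-\nabla_if(x)|\le L|a|$ for all $x,a,i$.*

**Assumption 2.** *The function $f$ is $C^3$, and $\big|\frac{\partial}{\partial x_j}\,u^\top\nabla^2f(x)u\big|\le M\,u^\top\nabla^2f(x)u$ for all $x,u,j$.*

Assumption 2 is a 1-norm form of the generalized self-concordance of Bach [2010]. Convex quadratics satisfy it with $M=0$. Logistic regression with design $A$ satisfies it with $M=\max_{k,j}|A_{kj}|$.

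**Selection rule 1** (GS-s rule)**.** *Let $q_i(x)$ be the element of $\nabla_if(x)+\partial g_i(x_i)$ of least absolute value, and let $Q_i(x)=|q_i(x)|$. Choose $i_t\in\arg\max_iQ_i(x^t)$.*

**Algorithm 1** (GCD)**.** Set $x^0=0$. For $t=0,1,\dots$:

1. Choose $i=i_t$ by the GS-s rule. If $Q_i(x^t)=0$, stop.
2. Set $x^{t+1}=x^t-L^{-1}q_i(x^t)\mathbf e_i$.
3. If $x_i^{t+1}x_i^t<0$, reset $x_i^{t+1}=0$.

A step of length $a\le Q_i/L$ in this direction that does not cross zero lowers $F$ by at least $Q_ia-La^2/2$. Hence Algorithm 1 satisfies

$$F(x^t)-F(x^{t+1})\ge\tfrac12\,Q_{i_t}(x^t)\,\|x^{t+1}-x^t\|_1.\tag{2}$$

This is all that we need from the step size.

**Definition 2.** *A* GCD run *is a finite or infinite sequence that starts at $x^0=0$, changes only a GS-s coordinate $i_t$ with $Q_{i_t}(x^t)>0$ at step $t$, and satisfies (2). Its* working set *is $W=\{i_0,i_1,\dots\}$. It has* radius $R$ *if all its iterates, and some minimizer $x^*$ of $F$, have 1-norm at most $R$.*

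For example, if $f\ge0$ and all $\lambda_i\ge\lambda>0$, then every run has radius $f(0)/\lambda$.

For a nonempty set $G\subseteq[d]$ and $a\ge0$, define the *near-leaders* at $x$ by

$$\mathcal C^G_a(x):=\Big\{i\in G:\ s_i(x)\ge\max_{j\in G}s_j(x)-a\Big\}.$$

We omit $G$ when $G=[d]$. At every feasible point $Q_j\ge s_j$, and $Q_j=\max\{s_j,0\}$ if $x_j=0$. A coordinate selected for the first time therefore has the largest score. So for every $\sigma>0$,

$$W\subseteq V:=\bigcup_t\mathcal C_{\sigma/2}(x^t).$$

We will bound the larger set $V$. Our first model perturbs only the weights.

**Assumption 3.** *The function $f$ is fixed, the weights $\lambda_i$ are independent, and for some $\sigma>0$,*

$$\Pr(\lambda_i\le u+\sigma)\le3\Pr(\lambda_i<u)+3/d\qquad\text{for all }u\in\mathbb R,\ i\in[d].$$

One example is $\lambda_i=\bar\lambda_i+\sigma\log(1+d\zeta_i)$, with $\bar\lambda_i$ arbitrary and $\zeta_i$ uniform on $[0,1]$. It moves no weight by more than $\sigma\log(1+d)$. Laplace noise of scale $\sigma$ also qualifies. So does Gaussian noise of standard deviation $\sigma(2+\sqrt{2\log d})$, by Lemma 13. We make no claim for outcomes in which an $\ell_1$ weight is negative.

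A bounded density alone would not suffice. Take $f(x)=\frac12\|x\|_2^2-\sigma d^{-1/2}\sum_ix_i$ and weights uniform on $[0,\sigma]$. The solution then has $\sqrt d$ nonzeros in expectation, although its expected 1-norm is $\sigma/2$.

## 4 Analysis

Throughout, $R>0$ and

$$K:=\max\{1,LR/\sigma\}.$$

### 4.1 Bounds on the working set

**Theorem 3** (perturbed weights)**.** *Suppose that Assumptions 1 and 3 hold, and fix $R$. Each of the following holds with probability at least $1-\eta$, simultaneously for all GCD runs of radius $R$.*

*(a) If Assumption 2 holds, then*

$$|W|\le|V|\le C(1+MR)\,K\log(2K)\log(5d)+4\log(1/\eta).\tag{3}$$

*(b) Without Assumption 2,*

$$|W|\le|V|\le C\,\big(K\log(2K)\big)^{3/2}\log(5d)+4\log(1/\eta).$$

The standard rate allows $O(K)$ iterations, and hence $O(K)$ coordinates, to reach the coarse accuracy $\sigma R$. For quadratics, Theorem 3 says that the same budget suffices for unlimited accuracy, up to logarithms.

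Our second model keeps the weights fixed and perturbs the data.

**Theorem 4** (perturbed design)**.** *Let $f(x)=\ell(Ax)$, where $\ell:\mathbb R^n\to\mathbb R$ is a fixed convex function with $\beta$-Lipschitz gradient, and let the weights be fixed. Let $\tau_0\ge0$ specified columns of $A$ be fixed, and let the others be independent, with $a_j\sim N(\bar a_j,\nu^2I_n)$ and $\nu>0$. Fix $L,R,\rho>0$ and $M\ge0$, and set*

$$\sigma:=\min\Big\{\frac{\nu\rho}{8\sqrt{\log(5d)}},\ \frac{\rho^2}{4\beta R},\ LR\Big\}.$$

*With probability at least $1-\eta$ the following holds. If the realized $f$ satisfies Assumptions 1 and 2 with constants $L$ and $M$, then every GCD run of radius $R$ with $\|\nabla\ell(Ax^t)\|_2\ge\rho$ for all $t$ satisfies (3), with $\tau_0$ added to the right side.*

The fixed columns allow the response to be generated by a sparse linear model: one conditions on the response and on the columns that generate it. For the Lasso, a cruder bound needs no condition on the run.

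**Corollary 5** (Lasso)**.** *Let $F(x)=\frac12\|Ax-y\|_2^2+\lambda\|x\|_1$, with $y\neq0$ and $\lambda>0$ fixed. Let the columns $a_j\sim N(\bar a_j,\nu^2I_n)$ be independent, with $\|\bar a_j\|_2\le1$ and $0<\nu\le(\sqrt n+\sqrt{2\log(d/\eta)})^{-1}$. With probability at least $1-2\eta$, every GCD run satisfies*

$$|W|\le CK\log(2K)\log(5d)+4\log(1/\eta),\qquad K=\max\Big\{1,\frac{32\|y\|_2^2\sqrt{\log(5d)}}{\nu\lambda^2}\Big\}.$$

### 4.2 A lower bound for column algorithms

For a quadratic, function values and gradients at points supported on a set are determined by the linear term and the Hessian columns in that set. The next result therefore applies to every working-set or screening method that uses only such evaluations and the diagonal.

**Theorem 6.** *Let $3\le m\le d$, and let $\lambda_i=\sigma\log(1+d\zeta_i)$ with independent $\zeta_i$ uniform on $[0,1]$. There is a finite family of strongly convex quadratics $f(x)=\frac12x^\top Hx+c^\top x$, with unit diagonal and a common $c$, for which problem (1) with nonnegativity constraints has the following properties.*

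*(a) The solution has exactly two nonzero entries. The set $\{F\le F(0)\}$ lies in the 1-norm ball of radius $R=24m\sigma\log(1+d)$, so that $K=24m\log(1+d)$.*

*(b) Consider any algorithm, possibly randomized, that knows $c$ and the weights and adaptively reads at most $k$ columns of $H$. On some member of the family, it outputs $\operatorname{supp}(x^*)$ with probability at most $(2k+1)/m$.*

Success with probability $1/2$ thus needs $\Omega(K/\log d)$ columns. In particular, $K$ cannot be replaced in (3) by any function of the sparsity of the solution.

### 4.3 The three steps of the proof

The first step bounds the distance travelled. Let $g$ be any closed, convex, positively homogeneous function with $g(0)=0$. Let $x^*$ minimize $F=f+g$, with $\|x^*\|_1\le R$, and write $E_t=F(x^t)-F(x^*)$. Call a sequence $x^0=0,x^1,\dots,x^{\bar t}$ *steep* if

$$\|x^t\|_1\le R\quad(t\le\bar t),\qquad E_t-E_{t+1}\ge\frac{E_t}{4R}\,\|x^{t+1}-x^t\|_1\quad(t<\bar t).\tag{4}$$

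**Lemma 7** (short paths)**.** *Every finite GCD run of radius $R$ is steep. For a steep sequence and $\varepsilon>0$, let $T$ be the first $t$ with $E_t\le\varepsilon^2/(2L)$, or $\bar t$ if there is none. Then*

$$\sum_{t<T}\|x^{t+1}-x^t\|_1\le2R+8R\max\{0,\log(LR/\varepsilon)\}.$$

*If $T<\bar t$, then $D(x^t,x^*)\le\varepsilon^2/(2L)$ and $\|\nabla f(x^t)-\nabla f(x^*)\|_\infty\le\varepsilon$ for all $t\ge T$.*

It follows that the scores also travel a short distance in the $\infty$-norm. That fact alone is not enough, because the path depends on the weights. With the weights of Theorem 6, a tailored movement of size $\sigma\log(1+d)$ would cancel the perturbation in all $d$ scores. The second step shows that gradients along a short path carry too little information to be tailored in this way.

An *$(N,h,h')$-walk* is a sequence $z^0=0,z^1,\dots,z^N$ whose increments lie in $\{0\}\cup\{\pm h\mathbf e_j,\pm h'\mathbf e_j:j\in[d]\}$.

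**Lemma 8** (tracking)**.** *Let $\Lambda,\varepsilon>0$. In each case below there are $h,h'>0$, depending only on $L,\Lambda,\varepsilon$, with the following property. For every polygonal path that starts at $0$, stays in $\{\|x\|_1\le R\}$ and has 1-norm length at most $\Lambda$, there is an $(N,h,h')$-walk such that each point $x$ of the path has an index $k$ with*

$$\|\nabla f(z^k)-\nabla f(x)\|_\infty\le2\varepsilon.$$

*(a) Under Assumption 2, one can take $N=\lceil16(1+MR)L\Lambda/\varepsilon\rceil$, and also ensure $D(z^k,x)\le2\varepsilon R$.*

*(b) In general, one can take $N=\lceil10J^{3/2}\rceil$, where $J=\lceil L\Lambda/\varepsilon\rceil$.*

The third step counts near-leaders on all walks at once.

**Lemma 9** (few leaders)**.** *Fix $N\ge1$, $h,h'>0$ and a nonempty set $G\subseteq[d]$.*

*(a) Under Assumption 3, with probability at least $1-\eta$, every $(N,h,h')$-walk satisfies*

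$$\Big|\bigcup_k\mathcal C^G_\sigma(z^k)\Big|\le17N\log(5d)+4\log(1/\eta).$$

*(b) In the random model of Theorem 4, let $0<\sigma\le\nu\rho/(8\sqrt{\log(5d)})$. The same conclusion holds, with $\tau_0$ added to the right side, for the union over those $k$ with $\|\nabla\ell(Az^k)\|_2\ge\rho/2$.*

## 5 Algorithmic Consequences

### 5.1 A lazy selection rule

The GS-s rule appears to need a full gradient at each step. Since Theorem 3 also bounds the near-leaders, almost all of these can be skipped in a long run. Using a stored gradient to exclude coordinates safely is an idea from [Johnson and Guestrin, 2017, Stich et al., 2017].

**Selection rule 10** (lazy GS-s rule)**.** *Keep an anchor $\bar x$, initially $0$, its gradient, and the list $\mathcal L=\operatorname{supp}(\bar x)\cup\mathcal C_{\sigma/2}(\bar x)$. At iteration $t$, if $D(x^t,\bar x)>\sigma^2/(32L)$, set $\bar x=x^t$ and recompute the gradient and the list. Then choose $i_t\in\arg\max_{i\in\mathcal L}Q_i(x^t)$.*

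**Theorem 11.** *Under Assumption 1, for any weights and any $\sigma>0$, the lazy rule has the same maximizers as the GS-s rule at every non-optimal iterate. A run of radius $R$, of any length, computes at most $CK\log(2K)$ full gradients. Every list is contained in $V$.*

This statement is deterministic. Randomness is needed only to bound $|V|$. For a quadratic, $D(x,\bar x)=\frac12\langle\nabla f(x)-\nabla f(\bar x),x-\bar x\rangle$ involves only coordinates in $\mathcal L$. An iteration without a reset then costs $O(|V|)$ arithmetic operations and Hessian entries.

### 5.2 Kernel columns in SMO

Let $\phi_1,\dots,\phi_d$ be feature vectors of norm at most one, with labels $y_i\in\{\pm1\}$ of both signs. Assume that they are separable with margin $\gamma>0$: some unit vector $w$ and scalar $b$ satisfy $y_i(\langle w,\phi_i\rangle+b)\ge\gamma$ for all $i$. The dual hard-margin SVM with target margins $1-\lambda_i$ is

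$$\min_{x\ge0,\ y^\top x=0}\ F(x)=\tfrac12\Big\|\sum_ix_iy_i\phi_i\Big\|^2-\sum_i(1-\lambda_i)x_i.\tag{5}$$

Put $p_k=-y_k\nabla_kF(x)$. SMO with the maximal violating pair [Keerthi et al., 2001] chooses

$$i\in\arg\max\{p_k:y_k=1\text{ or }x_k>0\},\qquad j\in\arg\min\{p_k:y_k=-1\text{ or }x_k>0\}.$$

It stops if $p_i\le p_j$. Otherwise it minimizes $F$ over the feasible points $x+a(y_i\mathbf e_i-y_j\mathbf e_j)$, $a\ge0$. It needs one kernel column for each distinct coordinate that it updates.

**Theorem 12.** *Let the weights in (5) be nonnegative and satisfy Assumption 3, and put $K=\max\{1,2/(\sigma\gamma^2)\}$. With probability at least $1-2\eta$, SMO started at zero updates at most*

$$CK\log(2K)\log(5d)+8\log(1/\eta)$$

*distinct coordinates during its whole run.*

## 6 Discussion

On smoothed quadratics, the working set of GCD is controlled by $LR/\sigma$ and logarithms of the dimension, whatever the conditioning. In the column model, plain GCD matches the best possible guarantee up to logarithms.

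The results concern the perturbed problem, and they say nothing when the bound exceeds $d$. They depend on the radius of the run, which can exceed $\|x^*\|_1$. They give no new bound on the number of iterations. We do not know whether the exponent $3/2$ in Theorem 3(b) can be reduced, or which logarithms in (3) are necessary.

# Appendix

## A Preliminaries

Assumption 1 gives, for all $x$ and $z$,

$$\frac1{2L}\|\nabla f(z)-\nabla f(x)\|_\infty^2\le D(z,x)\le\frac L2\|z-x\|_1^2.\tag{6}$$

For the upper bound, $z$ is a convex combination of the points $x\pm\|z-x\|_1\mathbf e_j$. The bound holds at each of these points, and $D(\cdot,x)$ is convex. For the lower bound, one coordinate step from $z$ lowers the nonnegative function $D(\cdot,x)$ by at least the left side.

Two further inequalities are

$$\|\nabla f(z)-\nabla f(x)\|_\infty\le L\|z-x\|_1,\qquad D(z,x)\le\langle\nabla f(z)-\nabla f(x),z-x\rangle.\tag{7}$$

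The first follows from (6). The right side of the second equals $D(z,x)+D(x,z)$.

Under Assumption 2 we also have

$$\|\nabla^2f(x)(z-x)\|_\infty\le\|\nabla f(z)-\nabla f(x)\|_\infty+M\,D(z,x).\tag{8}$$

Indeed, with $u=z-x$, Taylor's formula for $\nabla_jf$ and then for $f$ gives

$$\big|\nabla_jf(z)-\nabla_jf(x)-\mathbf e_j^\top\nabla^2f(x)u\big|\le M\int_0^1(1-\theta)\,u^\top\nabla^2f(x+\theta u)u\,d\theta=M\,D(z,x).$$

The next lemma follows the method of [Nazarov, 2003, Chernozhukov et al., 2015].

**Lemma 13.** *Let $Y$ be the maximum of $p$ jointly Gaussian variables with arbitrary means and standard deviations at least $v>0$. If $0<\sigma\le v/(2+\sqrt{2\log(pd)})$, then*

$$\Pr(Y\ge-\sigma)\le e\Pr(Y>0)+1/d.$$

*Proof.* Write the variables as $v_kX_k$, where $v_k\ge v$ and $X_k=\langle\xi,u_k\rangle-t_k$, with $\xi$ standard Gaussian and $u_k$ unit vectors. Put $b=1+\sqrt{2\log(pd)}$ and $a=1/(1+b)$. If $Y\ge-\sigma$, then $X_k\ge-a$ for some $k$.

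The indices with $t_k>b$ contribute probability at most $pe^{-(b-1)^2/2}=1/d$. Discard them, and assume that some index remains. Among indices with the same $u_k$, keep one with the least $t_k$. Let $X$ be the maximum of the remaining $X_k$. Ties have probability zero, so $X$ has density

$$\psi(w)=\sum_k\varphi(t_k+w)\,\pi_k(w),\qquad \pi_k(w)=\Pr(X_l\le w\text{ for all }l\ne k\mid X_k=w),$$

where $\varphi$ is the standard normal density.

Let $\varrho_{kl}=\langle u_k,u_l\rangle\le1$. The variables $X_l-\varrho_{kl}X_k$ are jointly independent of $X_k$, so

$$\pi_k(w)=\Pr\big(X_l-\varrho_{kl}X_k\le(1-\varrho_{kl})w\text{ for all }l\neq k\big).$$

This is nondecreasing in $w$. The normal tail $\bar\Phi$ satisfies the standard bound $\varphi(t)\le(1+\max\{t,0\})\bar\Phi(t)$. Hence, for $w\le0$,

$$\Pr(X>w)\ge\sum_k\pi_k(w)\,\bar\Phi(t_k+w)\ge\frac{\psi(w)}{1+b}.$$

Integrating $\psi(w)/\Pr(X>w)$ over $[-a,0]$ gives $\Pr(X\ge-a)\le e\Pr(X>0)\le e\Pr(Y>0)$. □

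## B Proof of Lemma 7

*Proof.* In a GCD run, $q(x^t)\in\partial F(x^t)$. Therefore

$$E_t\le\langle q(x^t),x^t-x^*\rangle\le2R\,Q_{i_t}(x^t).$$

Together with (2), this gives (4).

Now take any steep sequence. Optimality gives $-\nabla f(x^*)\in\partial g(x^*)$, and hence

$$D(x,x^*)\le F(x)-F(x^*)\quad\text{for all }x.\tag{9}$$

By positive homogeneity, $g(x^*)=-\langle\nabla f(x^*),x^*\rangle$. Thus $E_0=D(0,x^*)\le LR^2/2$.

The length bound is trivial if $T=0$. Otherwise, the gaps are nonincreasing and $E_{T-1}>\varepsilon^2/(2L)$. For $t\le T-2$, (4) gives

$$\|x^{t+1}-x^t\|_1\le4R\Big(1-\frac{E_{t+1}}{E_t}\Big)\le4R\log\frac{E_t}{E_{t+1}}.$$

These steps have total length at most $4R\log(E_0/E_{T-1})\le8R\log(LR/\varepsilon)$. The remaining step has length at most $2R$.

If $T<\bar t$, then $E_t\le\varepsilon^2/(2L)$ for all $t\ge T$. The last claim follows from (9) and (6). □

## C Proof of Lemma 8

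Parametrize the path as a piecewise linear function $x(\theta)$, $\theta\in[0,\Lambda]$, with $\|x'(\theta)\|_1\le1$. A walk with fewer than $N$ steps can be padded with zero increments.

*Proof of (a).* Let $h=h'=\varepsilon/(2L)$. For $z\in h\mathbb Z^d$ and $x$ on the path, define

$$\Psi(z,x)=D(z,x)+\frac\varepsilon2\|z\|_1\ge0,\qquad w=\nabla f(z)-\nabla f(x).$$

Call $z$ *stable* for $x$ if $\|w\|_\infty\le\varepsilon$ and $z_jw_j\le0$ for all $j$. For a stable pair, (7) gives

$$D(z,x)\le\langle w,z\rangle-\langle w,x\rangle\le\varepsilon R.\tag{10}$$

We start from the stable pair $z=x=0$, at which $\Psi=0$, and alternate two operations.

**Advancing $x$.** Fix $\delta>0$ with $L\delta\le\varepsilon$ and $2(1+MR)\delta<R$. Starting from a stable pair, hold $z$ fixed and increase $\theta$ by $\delta$, or until the path ends. By (7), $\|w\|_\infty\le2\varepsilon$ throughout.

The gradient of $D(z,x)$ in $x$ is $-\nabla^2f(x)(z-x)$. So (8) gives, except at the corners of the path,

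$$\Big|\frac d{d\theta}D(z,x(\theta))\Big|\le2\varepsilon+M\,D(z,x(\theta)).$$

As long as $D\le2\varepsilon R$, the right side is at most $2\varepsilon(1+MR)$. By (10) and the choice of $\delta$, the divergence cannot reach $2\varepsilon R$ during this advance. Hence $z$ has both required properties for every point traversed. Also, $\Psi$ grows at rate at most $2\varepsilon(1+MR)$.

**Repairing $z$.** Hold $x$ fixed. If $z$ is not stable, choose $j$ with $|w_j|>\varepsilon$ or $z_jw_j>0$, and replace $z$ by $z-h\operatorname{sign}(w_j)\mathbf e_j$. The change in $D$ is at most

$$-h|w_j|+Lh^2/2=-h|w_j|+h\varepsilon/4.$$

If $|w_j|>\varepsilon$, then $D$ falls by at least $3h\varepsilon/4$, while the penalty $\frac\varepsilon2\|z\|_1$ rises by at most $h\varepsilon/2$. If $z_jw_j>0$, then $|z_j|\ge h$ and the step is toward zero, so the penalty falls by $h\varepsilon/2$. In both cases $\Psi$ falls by at least $h\varepsilon/4=\varepsilon^2/(8L)$. Since $\Psi\ge0$, finitely many such steps restore stability.

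The successive values of $z$ form the walk. All advances together raise $\Psi$ by at most $2\varepsilon(1+MR)\Lambda$. The number of repair steps is therefore at most $16(1+MR)L\Lambda/\varepsilon$. □

*Proof of (b).* Let $P=J\lceil\sqrt J\rceil$, $h'=\Lambda/P$ and $h=\varepsilon/L$. For $l=1,\dots,P$, the increment $v_l=x(lh')-x((l-1)h')$ has 1-norm at most $h'$. It is thus the mean of a random vector $\tilde v_l$ with values in $\{0\}\cup\{\pm h'\mathbf e_j:j\in[d]\}$. Take these vectors independent, and put $S_p=\sum_{l\le p}\tilde v_l$.

By (6), for all $x,u,v$,

$$D(u+v,x)\le D(u,x)+\langle\nabla f(u)-\nabla f(x),v\rangle+\tfrac L2\|v\|_1^2.$$

Start from $u=x=x(ph')$ and add the independent centered vectors $\tilde v_l-v_l$, $l\le p$, one at a time. Each has 1-norm at most $2h'$, and the linear terms have mean zero. So

$$\mathbb E\,D(S_p,x(ph'))\le2Lp(h')^2\le2L\Lambda^2/P.$$

Call the $J$ multiples of $\lceil\sqrt J\rceil$ in $\{1,\dots,P\}$ *checkpoints*. Fix a realization in which the sum of these divergences over the checkpoints is at most $2JL\Lambda^2/P$.

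The walk follows $S_1,S_2,\dots,S_P$, with an excursion at each checkpoint $p$. During the excursion, as long as $w=\nabla f(z)-\nabla f(x(ph'))$ has an entry with $|w_j|>\varepsilon$, move $z$ by $-h\operatorname{sign}(w_j)\mathbf e_j$. Each move lowers $D(z,x(ph'))$ by at least $\varepsilon^2/(2L)$. When no such entry remains, retrace the moves back to $S_p$.

The total number of outward moves is at most $4JL^2\Lambda^2/(P\varepsilon^2)\le4J^{3/2}$. The walk thus has at most $P+8J^{3/2}\le10J^{3/2}$ steps. At the far end of each excursion the gradient error is at most $\varepsilon$. Every point of the path is within 1-norm distance $\Lambda/J\le\varepsilon/L$ of $x(ph')$ for some checkpoint $p$, so (7) completes the proof. □

## D Proof of Lemma 9

*Proof.* We may assume $N<d$, since otherwise the bound exceeds $d$.

**Descriptions.** A *description* consists of a walk, a nonempty set $\mathcal K\subseteq\{0,\dots,N\}$, and an index $j_k\in G$ for each $k\in\mathcal K$. The set of descriptions is deterministic, and its size is at most

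$$(4d+1)^N(d+1)^{N+1}\le(5d)^{3N}.$$

Fix a description. Let $I$ contain the coordinates moved by the walk, the indices $j_k$, and, in case (b), the indices of the fixed columns. Then $|I|\le2N+1+\tau_0$, where $\tau_0=0$ in case (a). For $j\in G\setminus I$, put

$$Y_j=\max_{k\in\mathcal K}\big(s_j(z^k)-s_{j_k}(z^k)\big).$$

Condition on the weights indexed by $I$ in case (a), and on the columns indexed by $I$ in case (b). In case (b) this determines every vector $r^k=\nabla\ell(Az^k)$. Call the description *admissible* if $\|r^k\|_2\ge\rho/2$ for all $k\in\mathcal K$. In case (a) every description is admissible.

We claim that, for an admissible description, the $Y_j$ are conditionally independent and satisfy, conditionally,

$$\Pr(Y_j\ge-\sigma)\le3\Pr(Y_j>0)+3/d.\tag{11}$$

In case (a), $Y_j$ is a constant minus $\lambda_j$, so (11) is Assumption 3. In case (b), $\nabla_jf(z^k)=\langle a_j,r^k\rangle$, so $Y_j$ depends only on $a_j$. It is the maximum of $p\le2(N+1)\le2d$ jointly Gaussian variables with standard deviations at least $\nu\rho/2$. Since $2+\sqrt{2\log(2d^2)}\le4\sqrt{\log(5d)}$, Lemma 13 gives (11).

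**One description.** For $m>0$, call the description *bad* if it is admissible, all $Y_j\le0$, and at least $m$ of the $Y_j$ lie in $[-\sigma,0]$. Let $\alpha_j$ and $\alpha_j'$ be the conditional probabilities of $Y_j>0$ and of $-\sigma\le Y_j\le0$. Define

$$Z_j=\begin{cases}0,&Y_j>0,\\ 4/3,&-\sigma\le Y_j\le0,\\ 1,&Y_j<-\sigma.\end{cases}$$

For an admissible description, (11) gives the conditional bound

$$\mathbb EZ_j=1-\alpha_j+\alpha_j'/3\le1+1/d.$$

A bad description has $\prod_jZ_j\ge(4/3)^m$. By independence and Markov's inequality, the description is bad with probability at most $e(3/4)^m\le e^{1-m/4}$.

**All descriptions.** Take $m=12N\log(5d)+4+4\log(1/\eta)$. By a union bound, with probability at least $1-\eta$ no description is bad.

On this event, take any walk. Let $\mathcal K$ be the set of indices in the union to be bounded, which we may assume nonempty. Let $j_k$ maximize $s_j(z^k)$ over $G$. This description is admissible and has all $Y_j\le0$. Every member of the union outside $I$ has $Y_j\ge-\sigma$. So the union has size at most

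$$m+|I|\le17N\log(5d)+4\log(1/\eta)+\tau_0.\qquad\square$$

## E Proof of Theorem 3

*Proof.* Set $\varepsilon=\sigma/16$ and $\Lambda=2R+8R\log(16K)$. Take $N,h,h'$ from Lemma 8. These numbers are deterministic. In case (a), $N\le C(1+MR)K\log(2K)$. In case (b), $N\le C(K\log(2K))^{3/2}$.

Consider any steep sequence, with $T$ as in Lemma 7. The polygonal path through $x^0,\dots,x^T$ stays in the ball of radius $R$ and has length at most $\Lambda$. Lemma 8 provides a walk and, for each $t\le T$, an index $k(t)$ with gradient error at most $2\varepsilon$.

For $t>T$, put $k(t)=k(T)$. Lemma 7 gives $\|\nabla f(x^t)-\nabla f(x^T)\|_\infty\le2\varepsilon$ for these $t$. Hence

$$\|\nabla f(x^t)-\nabla f(z^{k(t)})\|_\infty\le4\varepsilon=\sigma/4\quad\text{for all }t.\tag{12}$$

Each score differs by at most $\sigma/4$ at these two points. So for every $G$,

$$\mathcal C^G_{\sigma/2}(x^t)\subseteq\mathcal C^G_\sigma(z^{k(t)}).\tag{13}$$

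On the event of Lemma 9(a) with $G=[d]$, this bounds $|V|$ for every finite run of radius $R$. For an infinite run, $V$ is an increasing union of subsets of $[d]$, so it equals the corresponding set for some finite initial segment. □

## F Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Use the construction of Appendix E with Lemma 8(a). The numbers $N,h,h'$ do not depend on the realized $f$. By (13) and Lemma 9(b), it suffices to show that $r(x):=\nabla\ell(Ax)$ satisfies $\|r(z^{k(t)})\|_2\ge\rho/2$ for every $t$.

The divergence $D(z,x)$ equals the Bregman divergence of $\ell$ between $Az$ and $Ax$. Since $\ell$ is convex and $\beta$-smooth,

$$\|r(z)-r(x)\|_2^2\le2\beta D(z,x).$$

For $t\le T$, Lemma 8(a) thus gives $\|r(z^{k(t)})-r(x^t)\|_2\le2\sqrt{\beta\varepsilon R}$. For $t>T$, Lemma 7 and comparison with $r(x^*)$ give

$$\|r(x^t)-r(x^T)\|_2\le2\varepsilon\sqrt{\beta/L}\le2\sqrt{\beta\varepsilon R},$$

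where we used $\varepsilon\le LR$. So for every $t$,

$$\|r(z^{k(t)})-r(x^t)\|_2\le4\sqrt{\beta\varepsilon R}=\sqrt{\beta\sigma R}\le\rho/2.$$

Since $\|r(x^t)\|_2\ge\rho$, the claim follows. □

*Proof of Corollary 5.* By Gaussian concentration, all columns have norm at most $2$ with probability at least $1-\eta$. Assumptions 1 and 2 then hold with $L=4$ and $M=0$. Every run has radius $R=\|y\|_2^2/(2\lambda)$. Put

$$\rho=\lambda/2,\qquad\sigma=\frac{\nu\rho}{8\sqrt{\log(5d)}}\le\lambda.$$

These values give the stated $K$. Use the construction of Appendix E, and write $r(x)=Ax-y$.

If $i$ is first selected at time $t$, then $i\in\mathcal C_{\sigma/2}(x^t)$ and $|\langle a_i,r(x^t)\rangle|>\lambda$. By (12), $|\langle a_i,r(z^{k(t)})\rangle|\ge3\lambda/4$. Hence $\|r(z^{k(t)})\|_2\ge3\lambda/8\ge\rho/2$. By (13), $W$ is contained in the union bounded in Lemma 9(b), whose event fails with probability at most $\eta$. □

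## G Proof of Theorem 6

*Proof.* Put $\omega=\sigma\log(1+d)$, so that every $\lambda_i\in[0,\omega]$. Let $c_i=-3\omega$ for $i\le m$ and $c_i=3\omega$ for $i>m$. Let $H^0$ be block diagonal, equal to $(1-\frac1m)I+\frac1m\mathbf 1\mathbf 1^\top$ on the first $m$ coordinates and to the identity on the rest. For each pair $\{p,q\}\subset[m]$, the family contains

$$H=H^0-\mathbf e_p\mathbf e_q^\top-\mathbf e_q\mathbf e_p^\top.$$

This matrix has unit diagonal, so $L=1$.

**Convexity.** Let $S=[m]\setminus\{p,q\}$. The vector $\mathbf e_p-\mathbf e_q$ is an eigenvector with eigenvalue $2-\frac1m$. Vectors supported on $S$ with zero sum have eigenvalue $1-\frac1m$. The orthogonal complement of these in the first block consists of the vectors $x=a(\mathbf e_p+\mathbf e_q)+\frac{b}{m-2}\mathbf 1_S$. For them,

$$x^\top Hx=\frac1m\Big(2(a+b)^2+\frac{b^2}{m-2}\Big).$$

So $H$ is positive definite.

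**The solution.** For a point supported on $\{p,q\}$, stationarity in these two coordinates reads

$$\frac{x_p+x_q}m=6\omega-\lambda_p-\lambda_q,\qquad\Big(2-\frac1m\Big)(x_p-x_q)=\lambda_q-\lambda_p.$$

Thus $x_p+x_q\ge4m\omega$ and $|x_p-x_q|\le\omega$, so both entries are positive. For $j\in S$,

$$\nabla_jf(x)+\lambda_j=(x_p+x_q)/m-3\omega+\lambda_j\ge\omega.$$

For $j>m$, we have $\nabla_jf(x)+\lambda_j\ge3\omega$. This point is therefore the minimizer.

**The radius.** For $x\ge0$, let $a=\sum_{i\le m}x_i$ and $b=\sum_{i>m}x_i$. Then

$$x^\top Hx\ge\frac{a^2-2x_px_q}{m}\ge\frac{a^2}{2m}.$$

So $F(x)\le F(0)=0$ implies $a^2/(4m)-3\omega a+3\omega b\le0$. This gives $b\le a\le12m\omega$, and proves (a).

**Hiding the pair.** Choose $\{p,q\}$ uniformly. Fix the weights and the random choices of the algorithm, and simulate it with the columns of $H^0$ as answers, for at most $k$ reads. This determines a set $I$ of at most $k$ indices and at most one output, neither of which depends on $\{p,q\}$.

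The matrices $H$ and $H^0$ agree outside columns $p$ and $q$. So if $I$ misses the pair, the real execution equals the simulated one. The success probability is therefore at most

$$\frac{2k}m+\binom m2^{-1}\le\frac{2k+1}m.$$

Averaging over the weights and the random choices, some pair has success probability no larger than this. □

## H Proof of Theorem 11

*Proof.* At each selection $D(x^t,\bar x)\le\sigma^2/(32L)$. By (6), each score differs by at most $\sigma/4$ between $x^t$ and $\bar x$.

Let $k\in\mathcal L$ have the largest score at $\bar x$, and let $j\notin\mathcal L$. Then $x_j^t=0$ and

$$s_j(x^t)<s_k(x^t)\le Q_k(x^t).$$

Since $Q_j(x^t)=\max\{s_j(x^t),0\}$, the index $j$ is not a GS-s maximizer unless all $Q_i(x^t)$ vanish. This proves the first claim. Every anchor is an iterate and has support in $W$, so $\mathcal L\subseteq V$.

To count resets, apply Lemma 7 to any finite initial segment of the run, with $\varepsilon=\sigma^2/(128LR)$. By (6), consecutive anchors are more than $\sigma/(4L)$ apart in the 1-norm. The number of resets up to time $T$ is therefore at most

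$$\frac{4L}{\sigma}\big(2R+8R\log(128K^2)\big)\le CK\log(2K).$$

For $t,t'\ge T$, Lemma 7 and (7) give $D(x^t,x^{t'})\le2\varepsilon\cdot2R=\sigma^2/(32L)$. So at most one reset occurs after time $T$. □

## I Proof of Theorem 12

*Proof.* Write (5) as $f+g$, with $f(x)=\frac12\|\sum_ix_iy_i\phi_i\|^2-\sum_ix_i$. Here $g$ is $\langle\lambda,x\rangle$ plus the indicator of the feasible cone, so it is positively homogeneous. Assumptions 1 and 2 hold with $L=1$ and $M=0$. The scores are $s_k=-\nabla_kf-\lambda_k=y_kp_k$.

For feasible $x$, the constraint $y^\top x=0$ gives

$$\Big\|\sum_ix_iy_i\phi_i\Big\|\ge\sum_ix_iy_i(\langle w,\phi_i\rangle+b)\ge\gamma\|x\|_1.$$

Hence $F(x)\ge\frac12\gamma^2\|x\|_1^2-\|x\|_1$. So a minimizer $x^*$ exists, and it and all iterates have 1-norm at most $R=2/\gamma^2$.

Consider a step from $x^t$ with pair $(i,j)$. Put $Q=p_i-p_j>0$ and $v=x^*-x^t$. If $y_kv_k>0$, then $k$ is eligible in the choice of $i$. If $y_kv_k<0$, it is eligible in the choice of $j$. Since $\sum_ky_kv_k=0$, convexity gives

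$$E_t\le\sum_kp_ky_kv_k\le\tfrac12Q\|v\|_1\le QR.$$

Along the search direction, $F$ is a convex quadratic with initial slope $-Q$, and the step $a$ does not pass its minimizer. The decrease is therefore at least $Qa/2=\frac14Q\|x^{t+1}-x^t\|_1$. So every finite initial segment of the run is steep.

If $x_i^t=0$, then $y_i=1$, and $i$ has the largest score in $G_+=\{k:y_k=1\}$. If $x_j^t=0$, then $y_j=-1$, and $j$ has the largest score in $G_-=\{k:y_k=-1\}$. Every updated coordinate thus belongs to $\mathcal C^{G_+}_{\sigma/2}(x^t)$ or $\mathcal C^{G_-}_{\sigma/2}(x^t)$ for some $t$. Inclusion (13) holds for all steep sequences. Apply Lemma 9(a) to $G_+$ and to $G_-$, and add the two bounds. □

## References

[Alweiss et al., 2021] Alweiss, R., Liu, Y. P., and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. In *Proceedings of STOC*.

[Anagnostides and Sandholm, 2024] Anagnostides, I. and Sandholm, T. (2024). Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. arXiv:2410.21636.

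[Axiotis and Sviridenko, 2020] Axiotis, K. and Sviridenko, M. (2020). Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571.

[Bach, 2010] Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4.

[Chernozhukov et al., 2015] Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162.

[Clarkson, 2010] Clarkson, K. L. (2010). Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4).

[Cortild and Cartis, 2026] Cortild, D. and Cartis, C. (2026). From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.

[Díaz et al., 2026] Díaz, M., Izquierdo Lehmann, P., Lu, H., and Yang, J. (2026). Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.

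[Fang et al., 2020] Fang, H., Fan, Z., Sun, Y., and Friedlander, M. P. (2020). Greed meets sparsity: Understanding and improving greedy coordinate descent for sparse optimization. In *Proceedings of AISTATS*, PMLR 108, pages 434–444.

[Johnson and Guestrin, 2017] Johnson, T. B. and Guestrin, C. (2017). StingyCD: Safely avoiding wasteful updates in coordinate descent. In *Proceedings of ICML*.

[Kalai and Vempala, 2005] Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3).

[Karimireddy et al., 2019] Karimireddy, S. P., Koloskova, A., Stich, S. U., and Jaggi, M. (2019). Efficient greedy coordinate descent for composite problems. In *Proceedings of AISTATS*, PMLR 89, pages 2887–2896.

[Keerthi et al., 2001] Keerthi, S. S., Shevade, S. K., Bhattacharyya, C., and Murthy, K. R. K. (2001). Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Computation*, 13(3).

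[Li and Singer, 2018] Li, Y. and Singer, Y. (2018). The well tempered Lasso. arXiv:1806.03190.

[Littlestone and Warmuth, 1986] Littlestone, N. and Warmuth, M. K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

[Meinshausen and Bühlmann, 2010] Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *Journal of the Royal Statistical Society, Series B*, 72(4).

[Nazarov, 2003] Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807.

[Nutini et al., 2015] Nutini, J., Schmidt, M., Laradji, I. H., Friedlander, M. P., and Koepke, H. (2015). Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *Proceedings of ICML*, pages 1632–1641.

[Nutini et al., 2019] Nutini, J., Schmidt, M., and Hare, W. (2019). "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern? *Optimization Letters*, 13.

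[Phillips and Tai, 2020] Phillips, J. M. and Tai, W. M. (2020). Near-optimal coresets of kernel density estimates. *Discrete & Computational Geometry*, 63.

[Pisier, 1981] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

[Rademacher and Shu, 2020] Rademacher, L. and Shu, C. (2020). The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes. arXiv:2009.12685.

[Spielman and Teng, 2004] Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3).

[Stich et al., 2017] Stich, S. U., Raj, A., and Jaggi, M. (2017). Approximate steepest coordinate descent. In *Proceedings of ICML*.

[Sun et al., 2019] Sun, Y., Jeong, H., Nutini, J., and Schmidt, M. (2019). Are we there yet? Manifold identification of gradient-related proximal methods. In *Proceedings of AISTATS*.

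[Zhang, 2011] Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 57(9).
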